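# WORST-CASE GUARANTEES FROM AVERAGE FAIRNESS FOR CONTINUOUS SENSITIVE ATTRIBUTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dependence of a representation on a continuous sensitive attribute can be measured by averaging an integral probability metric over sensitive values (EIPM) or by taking its supremum (supIPM). The supremum was introduced because an average can overlook rare sensitive values. We ask how much it improves the worst-case guarantee for downstream predictions, and find that it often improves only the constant. Consider a $d$-dimensional representation and ReLU discriminators, under the assumptions used to analyze supIPM. For $\beta$-Hölder heads with $\beta<(d+3)/3$, an EIPM of $\rho$ bounds the disparity at *every* sensitive value by $C\rho^{2\beta/(d+3)}$, and a supIPM of $\rho$ guarantees no better order. Above this threshold the supremum strictly helps. We determine the exact order for every $\beta$, allowing multivariate attributes and vanishing densities. We also construct a bandwidth-free penalty with a faster downstream rate than the existing one. Finally, we find the minimax rate for detecting worst-case violations, which in the basic setting is $n^{-3\beta/(2d)}+(\log n/n)^{2/5}$.

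## 1 INTRODUCTION

A fair representation is released before its prediction heads are chosen (Zemel et al., 2013; Madras et al., 2018). A fairness measure for representations should therefore be judged by what it guarantees for a whole class of heads.

For a continuous sensitive attribute, Kong et al. (2025) average an integral probability metric (IPM) between the conditional and marginal distributions of the representation. Anonymous (2026) points out that this average, the EIPM, gives little weight to rare sensitive values, and replaces it by the supIPM. Combined with the ReLU-IPM inequality of Park et al. (2026), supIPM bounds the disparity of every Hölder head at every sensitive value.

This bound involves two steps, one from discriminators to heads and one from groups to individual sensitive values. The supremum removes the loss in the second step. Whether this improves the final guarantee depends on how the two losses interact, which to our knowledge has not been studied.

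We show that the two losses do not compound. For a scalar attribute, the first step has exponent $2\beta/(d+3)$ and the second has exponent $2/3$. Applying them in succession gives their product, but the true exponent is their *minimum*. A similar phenomenon holds for sample complexity. For heads of low smoothness, auditing a continuum of sensitive values needs the same order of sample size as auditing their average.

Our basic decomposition follows the trace method of interpolation theory (Lions & Peetre, 1964). The closest statistical works are Tang & Yang (2025), who estimate conditional distributions under an averaged Hölder-IPM by a multiscale method, and Neykov et al. (2023), who test conditional independence in Wasserstein distance. Our audit extends the multiresolution two-sample test of Do Ba et al. (2011) and uses the tester of Diakonikolas & Kane (2016).

**Contributions.**

- For arbitrary bounded classes of discriminators and heads, we bound the worst-case guarantee of EIPM from both sides by the guarantee for two groups.
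- For ReLU discriminators and Hölder heads, we determine this guarantee up to constants, including the critical logarithms. This identifies exactly when supIPM improves on EIPM.
- We give a bandwidth-free penalty that improves the downstream rate of Anonymous (2026) and covers the boundary of the sensitive domain.
- We determine the minimax rate for auditing worst-case fairness, with no logarithmic gap.

## 2 PRELIMINARIES

### 2.1 EIPM and supIPM

Let $S\in\mathcal S=[0,1]^r$ be the sensitive attribute. An encoder $h$ maps an input $\mathbf X$ to $\mathbf Z=h(\mathbf X)$ in the unit ball $\mathbb B^d$, where $d\ge3$. For a signed measure $\sigma$ and a uniformly bounded class $\mathcal V$ of measurable functions, write $\sigma v:=\int v\,\mathrm d\sigma$ and $\|\sigma\|_{\mathcal V}:=\sup_{v\in\mathcal V}|\sigma v|$. With $\Delta_s:=\mathbb P_{\mathbf Z|S=s}-\mathbb P_{\mathbf Z}$, the two fairness measures are

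$$\mathrm{EIPM}_{\mathcal V}:=\int_{\mathcal S}\|\Delta_s\|_{\mathcal V}\,\mathrm d\mathbb P_S(s),\qquad \mathrm{supIPM}_{\mathcal V}:=\sup_{s\in\mathcal S}\|\Delta_s\|_{\mathcal V}.$$

The worst-case disparity of a head $f$ is $\mathrm{GDP}_\infty(f\circ h):=\sup_s|\Delta_sf|$. For a class $\mathcal F$ of heads, the quantity to be controlled is

$$G_{\mathcal F}:=\sup_{f\in\mathcal F}\mathrm{GDP}_\infty(f\circ h).$$

### 2.2 ReLU-IPM

The ReLU class is $\mathcal V_{\mathrm R}:=\{\mathbf z\mapsto(\mathbf u^\top\mathbf z+t)_+:\|\mathbf u\|_2=1,\ |t|\le1\}$. Fix $\beta>0$ and let $q$ be the largest integer strictly below $\beta$. The Hölder ball $\mathcal H_d^\beta$ consists of the functions on $\mathbb B^d$ whose derivatives of order at most $q$ are bounded by one, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant one. We abbreviate the two norms by $\|\cdot\|_{\mathrm R}$ and $\|\cdot\|_\beta$, write $G_\beta:=G_{\mathcal H_d^\beta}$, and set

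$$m:=\frac{d+3}{2},\qquad \alpha:=\frac{\beta}{m}.$$

Theorem 2 of Park et al. (2026), the IPM counterpart of approximation rates of Yang & Zhou (2024), states that for $\alpha<1$ and all probability measures $P,P'$ on $\mathbb B^d$,

$$\|P-P'\|_\beta\le C_{d,\beta}\,\|P-P'\|_{\mathrm R}^{\alpha}.\tag{1}$$

## 3 FROM AVERAGE TO WORST-CASE FAIRNESS

### 3.1 The guarantee of a fairness measure

Let $\mathcal P$ be the class of distributions of $(\mathbf Z,S)$ that satisfy two conditions, stated in Appendix A.1. Assumption 1 gives every dyadic cube of side $w$ probability at least $c_Sw^\kappa$, for a fixed $\kappa\ge r$. Assumption 2 is a second-order smoothness bound on $s\mapsto\mathbb P_{\mathbf Z|S=s}$ in total variation. The assumptions of Anonymous (2026) imply both, with $r=\kappa=1$, for every encoder. A larger $\kappa$ permits several attributes or a density with zeros.

The best guarantees obtainable from the two measures are

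$$\omega_{\rm avg}(\rho):=\sup_{\mathcal P}\{G_{\mathcal F}:\mathrm{EIPM}_{\mathcal V}\le\rho\},\qquad \omega_{\rm sup}(\rho):=\sup_{\mathcal P}\{G_{\mathcal F}:\mathrm{supIPM}_{\mathcal V}\le\rho\}.$$

We always have $\omega_{\rm sup}\le\omega_{\rm avg}$, and our question is when the two have the same order. We compare both with the two-group guarantee

$$\Omega(\rho):=\sup\{\|P-P'\|_{\mathcal F}:\|P-P'\|_{\mathcal V}\le\rho\},$$

where $P$ and $P'$ range over probability measures on $\mathbb B^d$.

### 3.2 Why the two losses do not compound

A violation can hide from the discriminators by oscillating rapidly in $\mathbf z$, and it can hide from the average by occupying a narrow range of $s$. The violations that are extremal for (1) have total variation of constant order. By smoothness, such a violation persists over a range of $s$ of constant width, so the average sees it. A violation confined to width $w$ has total variation $O(w^2)$, which limits its effect on every bounded head. Theorem 1 makes this trade-off precise.

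### 3.3 A multiscale penalty

This reasoning suggests that a penalty can discount small groups and still protect every sensitive value. For a dyadic cube $Q\subset\mathcal S$, let $n_Q$ be the number of observations with $S_i\in Q$, and let $\widehat{\mathbb P}_{Q}$ be the empirical distribution of their representations. Define

$$\widehat{\mathrm{msIPM}}(h):=\max_{Q}\sqrt{n_Q/n}\;\big\|\widehat{\mathbb P}_{Q}-\widehat{\mathbb P}_{\mathcal S}\big\|_{\mathrm R},$$

where $Q$ ranges over the dyadic cubes of side at least $1/n$ with $n_Q>0$. This penalty has no kernel or bandwidth. Discounting subgroups by their size goes back to Kearns et al. (2018), and the square-root weight is standard in multiscale testing (Dümbgen & Spokoiny, 2001).

## 4 THEORETICAL ANALYSIS

Theorem 1 treats general classes, and Theorem 2 gives the exact answer for ReLU discriminators. Corollary 3 and Theorem 4 concern learning and auditing from $n$ independent observations. Constants may depend on $d,\beta,r,\kappa$ and the constants in Assumptions 1–2. Put

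$$\theta:=\frac{2}{2+\kappa}.$$

**Theorem 1 (Reduction to two groups).** *For all uniformly bounded classes $\mathcal V,\mathcal F$ and all $\rho>0$, we have $c\,\Omega(\rho)\le\omega_{\rm sup}(\rho)\le\Omega(\rho)$ and*

$$c\,\sup_{l\ge1}4^{-l}\,\Omega\big(2^{(2+\kappa)l}\rho\big)\ \le\ \omega_{\rm avg}(\rho)\ \le\ C\sum_{l\ge1}4^{-l}\,\Omega\big(2^{(2+\kappa)l}\rho\big).$$

Consider the growth condition $\Omega(t\rho)\le Ct^a\Omega(\rho)$ for $t\ge1$. By Theorem 1, $\omega_{\rm avg}\asymp\omega_{\rm sup}$ if it holds for some $a<\theta$, and only if it holds for $a=\theta$. The next theorem shows that at the boundary, neither the sum nor the supremum need give the true order.

**Theorem 2 (Exact worst-case guarantee of EIPM).** *Let $\mathcal V=\mathcal V_{\mathrm R}$ and $\mathcal F=\mathcal H_d^\beta$. As $\rho\to0$,*

$$\omega_{\rm avg}(\rho)\asymp\begin{cases}\rho^{\alpha},&\alpha<\theta,\\ \rho^{\theta}\,\{\log(1/\rho)\}^{1-\theta},&\alpha=\theta,\ \beta\notin\mathbb N,\\ \rho^{\theta}\,\{\log(1/\rho)\}^{1-3\theta/2},&\alpha=\theta,\ \beta\in\mathbb N,\\ \rho^{\theta},&\alpha>\theta.\end{cases}$$

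*In comparison, $\omega_{\rm sup}(\rho)\asymp\rho^\alpha$ if $\alpha<1$, and $\omega_{\rm sup}(\rho)=o(\rho^\theta)$ if $\alpha>\theta$.*

The upper bounds on $\omega_{\rm sup}$ are known consequences of (1). The new content is the order of $\omega_{\rm avg}$.

For $r=\kappa=1$, the two guarantees have the same order when $\beta<(d+3)/3$, and the supremum is polynomially better when $\beta>(d+3)/3$. At $\beta=(d+3)/3$ they have the same order if $3$ divides $d$. Otherwise they differ by a factor of order $\{\log(1/\rho)\}^{1/3}$.

For learning, Assumption 3 bounds the covering numbers of an encoder class $\mathcal E$ by $(A/\eta)^{\mathfrak v}$. Let $\Gamma:=(\mathfrak v+d+r)\log(An)+\log(1/\delta)$.

**Corollary 3.** *Let Assumption 3 hold, $\delta\in(0,1)$ and $\alpha\ne4/(4+\kappa)$. With probability at least $1-\delta$, every $h\in\mathcal E$ satisfies*

$$G_\beta\le C\Big\{\widehat{\mathrm{msIPM}}(h)+\sqrt{\Gamma/n}\Big\}^{\min\{\alpha,\,4/(4+\kappa)\}},\qquad \widehat{\mathrm{msIPM}}(h)\le\mathrm{supIPM}_{\mathcal V_{\mathrm R}}+C\sqrt{\Gamma/n}.$$

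Take $r=\kappa=1$ and a fixed encoder class. The sampling term is then $\log n/n$ raised to the power $\min\{\beta/(d+3),2/5\}$. In Corollary 2 of Anonymous (2026), which applies to an interior region, the power is $\min\{4\beta/(5(d+3)),2/5\}$. The former is strictly larger for $\beta<(d+3)/2$.

We next ask what the best possible procedure achieves for a fixed encoder. Fix $\delta\in(0,1/3]$. Let $\varepsilon_n^*$ be the infimum of the $\varepsilon$ for which some randomized test distinguishes independence of $\mathbf Z$ and $S$ from $G_\beta\ge\varepsilon$, with both error probabilities at most $\delta$ uniformly over $\mathcal P$.

**Theorem 4 (Minimax rate of worst-case auditing).** *For every $\beta>0$, as $n\to\infty$,*

$$\varepsilon_n^*\asymp n^{-3\beta/(2d)}+\Big(\frac{\log n}{n}\Big)^{2/(4+\kappa)},$$

*with constants that may also depend on $\delta$. The lower bound $c\,n^{-3\beta/(2d)}$ remains valid when $G_\beta$ is replaced by $\mathrm{EIPM}_{\mathcal H_d^\beta}$.*

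For $\beta<4d/\{3(4+\kappa)\}$, worst-case and average audits therefore have the same rate. For Lipschitz heads with $\kappa=1$ and $d\ge4$, the required sample size is of order $\varepsilon^{-2d/3}$. Do Ba et al. (2011) show that this order is already necessary for two groups.

Theorem 4 also limits every data-driven certificate. An upper confidence bound for $G_\beta$ yields a test, so it cannot be uniformly of smaller order than $\varepsilon_n^*$ on exactly fair representations.

## 5 ILLUSTRATION

Table 1 evaluates the exponents at $d=50$, the dimension used on tabular data by Anonymous (2026).

**Table 1:** Exponents for $d=50$ and $r=\kappa=1$; larger is better. The last three columns give the power of $1/n$ for an exactly fair representation, ignoring logarithms.

| $\beta$ | $\omega_{\rm sup}$ | $\omega_{\rm avg}$ | Anonymous (2026) | Corollary 3 | Theorem 4 |
|---|---|---|---|---|---|
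| 1 | 0.038 | 0.038 | 0.015 | 0.019 | 0.030 |
| 10 | 0.377 | 0.377 | 0.151 | 0.189 | 0.300 |
| 20 | 0.755 | 0.667 | 0.302 | 0.377 | 0.400 |
| 30 | 1 | 0.667 | 0.400 | 0.400 | 0.400 |

For Lipschitz heads in this dimension, $\omega_{\rm avg}\asymp\omega_{\rm sup}$ whenever $\kappa<51$. This covers the joint values of up to fifty continuous attributes whose density is bounded below.

## 6 CONCLUSION

We determined how much worst-case fairness follows from average fairness. The supremum improves the exponent of the downstream guarantee exactly when $\beta>(d+3)/(2+\kappa)$. The same decomposition gives a faster learning guarantee and a minimax optimal audit.

These results compare orders. The constants grow as $c_S$ decreases, so the supremum can still matter at a fixed tolerance. It also helps for very smooth heads, such as logistic ones. Assumption 2 excludes representations that determine $S$ exactly. It remains open whether a penalty suited to gradient training attains the rate of Theorem 4.

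## REFERENCES

Anonymous. Worst-case control of fairness for continuous sensitive attributes. Submission to ICLR 2027, 2026.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016. arXiv:1601.05557.

K. Do Ba, H. L. Nguyen, H. N. Nguyen, and R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 48:428–442, 2011.

L. Dümbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. *Annals of Statistics*, 29:124–152, 2001.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In *ICML*, 2018.

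I. Kong, K. Kim, and Y. Kim. Fair representation learning for continuous sensitive attributes using expectation of integral probability metrics. *IEEE TPAMI*, 47:3784–3795, 2025.

J.-L. Lions and J. Peetre. Sur une classe d'espaces d'interpolation. *Publications Mathématiques de l'IHÉS*, 19:5–68, 1964.

D. Madras, E. Creager, T. Pitassi, and R. Zemel. Learning adversarially fair and transferable representations. In *ICML*, 2018.

T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

M. Neykov, L. Wasserman, I. Kim, and S. Balakrishnan. Nearly minimax optimal Wasserstein conditional independence testing. arXiv:2308.08672, 2023.

Y. Park, K. Kim, I. Kong, and Y. Kim. ReLU integral probability metric and its applications. *Neural Networks*, 109589, 2026.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

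E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.

T. Tao. Global regularity of wave maps I. *International Mathematics Research Notices*, 2001.

P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40:1927–1968, 2011.

Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constructive Approximation*, 2024.

R. Zemel, Y. Wu, K. Swersky, T. Pitassi, and C. Dwork. Learning fair representations. In *ICML*, 2013.

# APPENDIX

## A PROOFS OF THE MAIN RESULTS

We give the assumptions and the cited tools first, followed by four lemmas and the proofs of the results in Section 4.

### A.1 Assumptions

Fix $\kappa\ge r$, $c_S\in(0,1]$ and $L>0$. Let $\mathcal D_l$, $l\ge0$, be the nested partitions of $\mathcal S$ into dyadic cubes of side $2^{-l}$.

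**Assumption 1 (Mass of small groups).** *$\mathbb P_S(Q)\ge c_S2^{-\kappa l}$ for all $l\ge0$ and $Q\in\mathcal D_l$.*

A density bounded below satisfies this with $\kappa=r$. For $r=1$, it also holds for a density that vanishes like $|s-s_0|^{\kappa-1}$.

**Assumption 2 (Smooth conditional distribution).** *There is a version of $\mathbb P_{\mathbf Z|S=s}$, used throughout, such that for every measurable $g$ with $|g|\le1$, the function $M_g(s):=\mathbb E[g(\mathbf Z)\mid S=s]$ is differentiable and*

$$|M_g(t)-M_g(s)-\nabla M_g(s)^\top(t-s)|\le L\|t-s\|_\infty^2,\qquad s,t\in\mathcal S.$$

Taking coordinate steps of length $1/2$ bounds $\nabla M_g$ uniformly in $g$. Hence $s\mapsto\|\Delta_s\|_{\mathcal V}$ is continuous.

Anonymous (2026) assumes that the density $p_S$ is bounded above and below, and that the joint density $p(\mathbf x,s)$ has two continuous $s$-derivatives with integrable envelopes. In that case

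$$M_g(s)=p_S(s)^{-1}\int g(h(\mathbf x))\,p(\mathbf x,s)\,\mathrm d\mathbf x,$$

where $\mathrm d\mathbf x$ is the dominating measure. The quotient rule bounds $M_g''$ uniformly in $g$ and $h$, which gives Assumption 2.

**Assumption 3 (Encoder class).** *The class $\mathcal E$ is pointwise measurable, and the distribution of $(h(\mathbf X),S)$ lies in $\mathcal P$ for every $h\in\mathcal E$. For some $A\ge e$ and $\mathfrak v\ge1$, the sup-norm covering number of $\mathcal E$ at each radius $\eta\in(0,1]$ is at most $(A/\eta)^{\mathfrak v}$.*

### A.2 Notation and auxiliary inequalities

Write $\|\sigma\|_{\rm TV}:=\sup_{|g|\le1}|\sigma g|$ and $\Delta_Q:=\mathbb P_{\mathbf Z|S\in Q}-\mathbb P_{\mathbf Z}$. The constants $C,c>0$ may change between occurrences. We use four known results in addition to (1).

**(F1)** Every $f\in\mathcal H_d^\beta$ has an extension to $\mathbb R^d$ that is supported in a fixed ball and has $\beta$-Hölder norm at most $C$ (Stein, 1970, Chapter VI).

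**(F2)** For continuous $g$ in the Sobolev space $W^{m,2}(\mathbb R^d)$ and any signed measure $\sigma$ on $\mathbb B^d$,
$$|\sigma g|\le C\|g\|_{W^{m,2}}\|\sigma\|_{\mathrm R}.$$
Indeed, Theorem 1 of Mao et al. (2024) places $g|_{\mathbb B^d}$ in $C\|g\|_{W^{m,2}}$ times the $L_2$-closed symmetric convex hull of $\mathcal V_{\mathrm R}$. The hull is uniformly Lipschitz, so its $L_2$ and uniform closures agree.

**(F3)** For $\psi\in C_c^1(\mathbb R)$, $a>0$ and $\eta\in\mathbb R$, van der Corput's lemma gives $|\int\psi(y)e^{i(ay^2+\eta y)}\mathrm dy|\le Ca^{-1/2}\int|\psi'|$ (Stein, 1993, Chapter VIII).

**(F4)** Let $p,p'$ be unknown distributions on $k$ points. One can distinguish $p=p'$ from $\|p-p'\|_1>\epsilon$, with success probability $2/3$, from $n_1$ draws of $p'$ and a further
$$n_2=C\epsilon^{-2}\max\{kn_1^{-1/2},\sqrt k\}$$
draws of each distribution (Diakonikolas & Kane, 2016, Proposition 2.11). Distinguishing $p=p'$ from $\|p-p'\|_1\ge1/2$ with that success probability requires at least $ck^{2/3}$ draws (Valiant, 2011; Chan et al., 2014, Theorem 1).

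### A.3 Auxiliary lemmas

Fix an integer $l_0$ with $2^{-l_0}\le1/(4r)$.

**Lemma 5 (Extrapolation from disjoint groups).** *Let Assumptions 1–2 hold and fix $s\in\mathcal S$. For $l\ge1$ there are measures*

$$\nu_l=\sum_{i=0}^r\pi_{l,i}\Delta_{Q_{l,i}},\qquad Q_{l,i}\in\mathcal D_{l+l_0},\qquad\sum_{i=0}^r|\pi_{l,i}|\le8r+1,$$

*and, for each class $\mathcal V$, numbers $e_l\ge0$ such that*

$$\|\Delta_s-\nu_l\|_{\rm TV}\le C4^{-l},\qquad\|\nu_l\|_{\mathcal V}\le C2^{\kappa l}e_l,\qquad\sum_{l\ge1}e_l\le\mathrm{EIPM}_{\mathcal V}.\tag{2}$$

*Proof.* Let $B_l\in\mathcal D_l$ contain $s$, and let $B_l'$ be a child of $B_{l-1}$ other than $B_l$. The cubes $B_l'\subset B_{l-1}\setminus B_l$ are pairwise disjoint.

Fix $l$ and put $w=2^{-l}$. Let $Q_{l,0}\in\mathcal D_{l+l_0}$ be the subcube at the lowest vertex of $B_l'$. Let $Q_{l,i}$ be the subcube at the adjacent vertex in direction $i$. Set $\bar s_i:=\mathbb E[S\mid S\in Q_{l,i}]$.

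The matrix with columns $(\bar s_i-\bar s_0)/w$ differs from the identity by at most $2\cdot2^{-l_0}\le1/(2r)$ in each entry. Its inverse therefore has $\ell_1$ operator norm at most $2$. Since $\|s-\bar s_0\|_1\le2rw$, we can write
$$s-\bar s_0=\sum_{i\ge1}\pi_{l,i}(\bar s_i-\bar s_0),\qquad\sum_{i\ge1}|\pi_{l,i}|\le4r.$$
Set $\pi_{l,0}:=1-\sum_{i\ge1}\pi_{l,i}$, so that $\sum_i\pi_{l,i}=1$ and $\sum_i\pi_{l,i}\bar s_i=s$.

Expand $M_g$ at $s$. The constant and linear terms cancel, so for $|g|\le1$,
$$|(\nu_l-\Delta_s)g|=\Big|\sum_i\pi_{l,i}\,\mathbb E[M_g(S)\mid S\in Q_{l,i}]-M_g(s)\Big|\le(8r+1)L(2w)^2.$$

Finally, let $e_l:=\int_{B_l'}\|\Delta_t\|_{\mathcal V}\,\mathrm d\mathbb P_S(t)$. The second bound in (2) follows from $\Delta_Q=\mathbb P_S(Q)^{-1}\int_Q\Delta_t\,\mathrm d\mathbb P_S(t)$ and Assumption 1. The third follows from disjointness. □

Set $\nu_0:=0$, $e_0:=0$ and $\sigma_l:=\nu_l-\nu_{l-1}$. Each $\sigma_l$ has total mass zero, and

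$$\|\sigma_l\|_{\rm TV}\le C4^{-l},\qquad\Delta_s=\sum_{l\ge1}\sigma_l\quad\text{in total variation}.\tag{3}$$

Any measure $\sigma$ of total mass zero with $\|\sigma\|_{\rm TV}\le T$ equals $T(P-P')$ for probability measures $P,P'$. To see this, add the same point mass to the positive and negative parts of $\sigma/T$. In particular, (1) gives

$$\|\sigma\|_\beta\le CT^{1-\alpha}\|\sigma\|_{\mathrm R}^\alpha\qquad\text{for }\alpha<1.\tag{4}$$

**Lemma 6 (Summation over scales).** *Suppose that $\|\nu_l\|_{\mathcal V}\le C2^{\zeta l}x$ for all $l\ge1$, where $\zeta,x>0$. Then*

$$\|\Delta_s\|_{\mathcal F}\le C\sum_{l\ge1}4^{-l}\,\Omega\big(2^{(2+\zeta)l}x\big).$$

*If $\mathcal V=\mathcal V_{\mathrm R}$ and $\alpha\ne2/(2+\zeta)$, then $\|\Delta_s\|_\beta\le Cx^{\min\{\alpha,\,2/(2+\zeta)\}}$, where $C$ may depend on $\zeta$.*

*Proof.* Choose $C_0$ such that $\|\sigma_l\|_{\rm TV}\le C_04^{-l}$ and $\|\sigma_l\|_{\mathcal V}\le C_02^{\zeta l}x$. Then $\sigma_l=C_04^{-l}(P-P')$ with $\|P-P'\|_{\mathcal V}\le2^{(2+\zeta)l}x$. Summing in (3) proves the first claim.

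For the second, we may assume $x\le1$ because $\|\Delta_s\|_\beta\le2$. We may also assume $\alpha<1$. Otherwise, use $\mathcal H_d^\beta\subset C\mathcal H_d^{\beta'}$ with $2/(2+\zeta)<\beta'/m<1$. By (1), the series is at most
$$C\sum_{l\ge1}4^{-l}\min\big\{1,(2^{(2+\zeta)l}x)^\alpha\big\}.$$
If $\alpha<2/(2+\zeta)$, this is at most $Cx^\alpha$. If $\alpha>2/(2+\zeta)$, the terms increase geometrically until $2^{(2+\zeta)l}x\asymp1$ and then decrease geometrically. The sum is then at most $Cx^{2/(2+\zeta)}$. □

**Lemma 7 (Nested violations).** *There are $c_0>0$ and numbers $\gamma_l\in[c_0/2,c_0]$ with the following property. Let $I$ be a finite set of positive integers and $P$ a probability measure. Let $\tau_l$, $l\in I$, have total mass zero and $\|\tau_l\|_{\rm TV}\le2$. Suppose that $P+\sum_{l\in I}t_l4^{-l}\tau_l\ge0$ for all $t_l\in[0,1]$. Then some distribution in $\mathcal P$ satisfies*

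$$\Delta_0=\sum_{l\in I}\gamma_l4^{-l}\tau_l,\qquad\mathrm{EIPM}_{\mathcal V}\le\sum_{l\in I}2^{-(2+\kappa)l}\|\tau_l\|_{\mathcal V},\qquad\mathrm{supIPM}_{\mathcal V}\le\sum_{l\in I}4^{-l}\|\tau_l\|_{\mathcal V}.$$

*Proof.* Give $S$ the density $(\kappa/r)\|s\|_\infty^{\kappa-r}$, so that $\mathbb P(\|S\|_\infty\le t)=t^\kappa$. The density is nondecreasing in each coordinate. The cube at the origin is therefore the lightest in each $\mathcal D_l$, and Assumption 1 holds.

Take a smooth $\varphi:\mathbb R^r\to[0,1]$ equal to $1$ for $\|s\|_\infty\le1/2$ and to $0$ for $\|s\|_\infty\ge1$. Define
$$\mathbb P_{\mathbf Z|S=s}:=P+c_0\sum_{l\in I}4^{-l}\varphi(2^ls)\,\tau_l.$$
The Hessians of the functions $4^{-l}\varphi(2^ls)$ are uniformly bounded, and at most one is nonzero at any $s$. Hence Assumption 2 holds for some $c_0\le1/2$ that depends only on $r$ and $L$.

Let $\bar\varphi_l:=\mathbb E\varphi(2^lS)\le2^{-\kappa l}\le1/2$. Then
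$$\Delta_s=c_0\sum_{l\in I}4^{-l}\{\varphi(2^ls)-\bar\varphi_l\}\tau_l.$$
The claims follow with $\gamma_l=c_0(1-\bar\varphi_l)$, because $\mathbb E|\varphi(2^lS)-\bar\varphi_l|\le2\bar\varphi_l$. □

The last lemma constructs an oscillation in a thin tube that every ReLU discriminator nearly misses. Write $\mathbf z=(z_1,\mathbf y)$ with $\mathbf y\in\mathbb R^{d-1}$. Fix a nonzero smooth $\chi$ supported in $(-1/2,1/2)$, and let $w_0:=d^{-1/2}$. For $0<w\le w_0$ and $k\ge1/w$, define

$$\Phi(\mathbf z):=\chi(z_1)\prod_{i=1}^{d-1}\chi(y_i/w)\,\cos\Big\{k\Big(z_1+\frac{\|\mathbf y\|_2^2}{2w}\Big)\Big\},$$
$$\tau:=c_1w^{1-d}k^{-2}\,\partial_1^2\Phi\;\mathrm d\mathbf z,\qquad f:=-k^{-\beta}\Phi.$$

We allow any translation in $\mathbf y$ that keeps the cross-section inside $[-w_0/2,w_0/2]^{d-1}$. The support then lies in $\mathbb B^d$. Let $U$ be the uniform distribution on $\mathbb B^d$.

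**Lemma 8 (Oscillating tubes).** *There are constants $c_1,k_0>0$ and $C_*\ge1$ such that the following hold for $k\ge\max\{k_0,1/w\}$.*

(i) *$\|\partial^{\mathbf a}f\|_\infty\le C_{\mathbf a}k^{|\mathbf a|-\beta}$ for every multi-index $\mathbf a$.*

(ii) *$\tau$ has total mass zero, $\|\tau\|_{\rm TV}\le2$ and $|\tau|\le(w_0/w)^{d-1}U$.*

(iii) *$\|\tau\|_{\mathrm R}\le C_*w^{-(d-1)/2}k^{-m}$.*

(iv) *$\tau f\ge ck^{-\beta}$.*

*Proof.* (i) On the support, the first derivatives of the phase are at most $k$ and its second derivatives are at most $k/w\le k^2$. Its higher derivatives vanish. Each derivative of a cutoff costs at most $C/w\le Ck$. Hence $\|\partial^{\mathbf a}\Phi\|_\infty\le C_{\mathbf a}k^{|\mathbf a|}$.

(ii) The density of $\tau$ integrates to zero in $z_1$. It is bounded by $Cc_1w^{1-d}$ and is supported on a set of volume at most $w^{d-1}$. It suffices to take $c_1$ small.

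(iii) Let $v(\mathbf z)=(u_1z_1+\mathbf u'^\top\mathbf y+t)_+$ with $|u_1|\le1$. We allow any real $t$, which covers the translations. If $u_1=0$, then $\tau v=0$. Otherwise, two integrations by parts give
$$\int v\,\partial_1^2\Phi\,\mathrm dz_1=|u_1|\,\Phi(a(\mathbf y),\mathbf y),\qquad a(\mathbf y):=-(\mathbf u'^\top\mathbf y+t)/u_1.$$
Write $\chi(a)=\int\widehat\chi(\xi)e^{i\xi a}\mathrm d\xi$ with $\widehat\chi\in L_1$, and write the cosine as the real part of an exponential. Since $a$ is affine, the integral over $\mathbf y$ factorizes for each $\xi$. By (F3),
$$\Big|\int\Phi(a(\mathbf y),\mathbf y)\,\mathrm d\mathbf y\Big|\le\|\widehat\chi\|_{L_1}\sup_{\eta\in\mathbb R}\Big|\int\chi(y/w)\,e^{i\{ky^2/(2w)+\eta y\}}\mathrm dy\Big|^{d-1}\le C(w/k)^{(d-1)/2}.$$
Multiplying by $c_1w^{1-d}k^{-2}$ proves (iii).

(iv) Integration by parts gives $\tau f=c_1w^{1-d}k^{-2-\beta}\int(\partial_1\Phi)^2$. As $k\to\infty$, uniformly in $\phi\in\mathbb R$,
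$$k^{-2}\int\big[\partial_1\{\chi(z_1)\cos(kz_1+\phi)\}\big]^2\mathrm dz_1\longrightarrow\frac12\int\chi^2.$$
Integrating over $\mathbf y$ gives $\int(\partial_1\Phi)^2\ge ck^2w^{d-1}$ for $k\ge k_0$. □

### A.4 Proof of Theorem 1

*Proof.* The bound $\omega_{\rm sup}\le\Omega$ is immediate. The upper bound on $\omega_{\rm avg}$ follows from (2) and Lemma 6 with $\zeta=\kappa$ and $x=\rho$.

For the lower bound, fix $l\ge1$ and $P,P'$ with $\|P-P'\|_{\mathcal V}\le2^{(2+\kappa)l}\rho$. Apply Lemma 7 with $I=\{l\}$ and $\tau_l=P'-P$. The resulting distribution has $\mathrm{EIPM}_{\mathcal V}\le\rho$ and $G_{\mathcal F}\ge(c_0/2)4^{-l}\|P-P'\|_{\mathcal F}$. Take the supremum over $P$, $P'$ and $l$.

The same construction with $l=1$ and $\|P-P'\|_{\mathcal V}\le\rho$ gives the lower bound on $\omega_{\rm sup}$. □

### A.5 Proof of Theorem 2

*Proof.* Throughout, $\rho$ is sufficiently small.

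*Step 1: the noncritical cases.* For $\alpha\ne\theta$, Lemmas 5 and 6 give $\omega_{\rm avg}(\rho)\le C\rho^{\min\{\alpha,\theta\}}$.

Apply Lemma 8 with $w=w_0$ and $k^m=C_*w_0^{-(d-1)/2}/\rho$. The probability measures $U$ and $U+\tau$ show that $\Omega(\rho)\ge c\rho^\alpha$. Thus $\omega_{\rm avg}(\rho)\ge\omega_{\rm sup}(\rho)\ge c\rho^\alpha$.

In Theorem 1, take the smallest $l$ with $2^{(2+\kappa)l}\rho\ge1$. This gives $\omega_{\rm avg}(\rho)\ge c\,\Omega(1)\rho^\theta$, and $\Omega(1)>0$.

The upper bounds on $\omega_{\rm sup}$ follow from (1). When $\alpha\ge1$, we apply it with a smaller smoothness $\beta'\in(\theta m,m)$.

In the remaining steps, $\alpha=\theta$.

*Step 2: the upper bound for noninteger $\beta$.* Suppose $\mathrm{EIPM}_{\mathcal V_{\mathrm R}}\le\rho$ and fix $s$. Since $2(1-\theta)=\kappa\theta$, equations (2)–(4) give $\|\sigma_l\|_\beta\le C(e_l+e_{l-1})^\theta$. With $N=\lceil\log_2(1/\rho)\rceil$, Hölder's inequality yields
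$$\|\Delta_s\|_\beta\le C4^{-N}+C\sum_{l=1}^N(e_l+e_{l-1})^\theta\le CN^{1-\theta}\rho^\theta.$$

*Step 3: the upper bound for integer $\beta$.* Keep the setting of Step 2, and extend $f\in\mathcal H_d^\beta$ by (F1). Because $\beta$ is an integer, the extension has bounded weak derivatives of order $\beta$. Its $W^{\beta,2}$ norm is therefore at most $C$.

Let $f=\sum_{j\ge0}F_j$ be its smooth Littlewood–Paley decomposition, and put $a_j:=2^{j\beta}\|F_j\|_{L_2}$. Hölder smoothness and Plancherel's identity give
$$\|F_j\|_\infty\le C2^{-j\beta},\qquad\sum_ja_j^2\le C,\qquad\|F_j\|_{W^{m,2}}\le C2^{j(m-\beta)}a_j.$$

We replace $(a_j)$ and $(e_l)$ by slowly varying majorants, as in the frequency envelopes of Tao (2001):
$$\tilde a_j:=2^{-j}+\sum_i2^{-|i-j|}a_i,\qquad\tilde e_l:=\rho2^{-l}+\sum_i2^{-|i-l|}e_i.$$
Consecutive terms of each sequence differ by a factor of at most two. Young's inequality gives $\sum_j\tilde a_j^2\le C$ and $\sum_{l\ge1}\tilde e_l\le4\rho$.

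Put $x_j:=2^{jm}\tilde a_j$ and $y_l:=2^{(2+\kappa)l}\tilde e_l$. Then $x_{j+1}\ge2x_j$ and $2y_l\le y_{l+1}\le2^{3+\kappa}y_l$. By (2) and (F2), for every $l\ge1$,
$$|\Delta_sF_j|\le|(\Delta_s-\nu_l)F_j|+|\nu_lF_j|\le C4^{-l}2^{-j\beta}(1+x_jy_l).\tag{5}$$

Let $J:=\{j\ge0:2^{jm}\rho\le c_2\}$, with $c_2$ small enough that $x_jy_1\le1$ on $J$. The indices outside $J$ contribute at most $C\sum_{j\notin J}2^{-j\beta}\le C\rho^\theta$.

For $j\in J$, let $l(j)$ be the largest $l$ with $x_jy_l\le1$. Then
$$2^{-3-\kappa}<x_jy_{l(j)}\le1.$$
Since $x_j$ grows geometrically, each value of $l$ equals $l(j)$ for at most $C$ indices $j$. Using $\beta=m\theta$ and $(2+\kappa)\theta=2$ in (5), we get
$$|\Delta_sF_j|\le C4^{-l(j)}2^{-j\beta}(x_jy_{l(j)})^\theta=C(\tilde a_j\tilde e_{l(j)})^\theta.$$
As $\theta\le2/3$, Hölder's inequality with weights $\theta/2$, $\theta$ and $1-3\theta/2$ gives
$$\sum_{j\in J}|\Delta_sF_j|\le C\Big(\sum_j\tilde a_j^2\Big)^{\theta/2}\Big(\sum_{j\in J}\tilde e_{l(j)}\Big)^{\theta}|J|^{1-3\theta/2}\le C\rho^\theta\{\log(1/\rho)\}^{1-3\theta/2}.$$

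*Step 4: the critical lower bounds.* Let $N:=\lfloor\log_2(1/\rho)/\{3(2+\kappa)\}\rfloor$ and $I:=\{N+1,\dots,2N\}$. We use one tube for each $l\in I$.

- If $\beta\notin\mathbb N$, take $w=w_0$ and let the tubes coincide.
- If $\beta\in\mathbb N$, take $w=w_0/\lceil N^{1/(d-1)}\rceil$ and translate the tubes so that they are disjoint.

The quantity $\Lambda:=w^{-(d-1)/2}$ is of order $1$ in the first case and of order $N^{1/2}$ in the second. Let $\tau_l,f_l$ be given by Lemma 8 at the frequency $k_l$ defined by
$$k_l^m:=C_*N\Lambda\,2^{-(2+\kappa)l}/\rho.$$
These frequencies form a geometric sequence. They satisfy $k_l^m\ge\rho^{-1/3}$, so the lemma applies for small $\rho$.

For signs $\epsilon_l\in\{-1,1\}$, apply Lemma 7 with $P=U$ and the measures $\epsilon_l\tau_l$. Its positivity condition holds because $\sum_{l\in I}4^{-l}(w_0/w)^{d-1}\le CN4^{-N}\le1$. The resulting distribution satisfies
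$$\mathrm{EIPM}_{\mathcal V_{\mathrm R}}\le\sum_{l\in I}2^{-(2+\kappa)l}C_*\Lambda k_l^{-m}=\rho.$$

We claim that $f:=\sum_{l\in I}\epsilon_lf_l$ has Hölder norm at most $C$. For integer $\beta$, this follows from Lemma 8(i) and the disjoint supports. For noninteger $\beta$, let $\eta:=\beta-q\in(0,1)$. The derivatives of order at most $q$ are bounded by $C\sum_lk_l^{-\eta}\le C$. Over a distance $t$, those of order $q$ change by at most
$$C\sum_lk_l^{-\eta}\min\{1,k_lt\}\le Ct^\eta,$$
as is seen by splitting the geometric sum at $k_l=1/t$. This proves the claim.

Averaging $\Delta_0f$ over all choices of signs removes the cross terms. Hence, for some choice,
$$\Delta_0f\ge\sum_{l\in I}\gamma_l4^{-l}\tau_lf_l\ge c\sum_{l\in I}\big(2^{-(2+\kappa)l}k_l^{-m}\big)^\theta\ge cN^{1-\theta}\Lambda^{-\theta}\rho^\theta.$$
The two values of $\Lambda$ give the two critical lower bounds. □

For $r=\kappa=1$, the integer case of Step 4 is already covered by Step 1. The remaining examples have uniform $S$, and their densities have $s$-derivatives with envelopes of bounded $L_1$ norm. The lower bounds therefore also hold under the distributional assumptions of Anonymous (2026).

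### A.6 Proof of Corollary 3

*Proof.* The functions $v\circ h$ take values in $[0,2]$ and are $1$-Lipschitz in each of $h$, $\mathbf u$ and $t$. A product of nets for these three arguments gives a $1/n$-net of $\{v\circ h\}$ with log-cardinality at most $C\Gamma$. There are at most $2n^r$ dyadic cubes of side at least $1/n$.

Given which observations fall in a cube $Q$, those observations are independent draws from the conditional distribution. Hoeffding's inequality, the multiplicative Chernoff bound and a union bound give an event of probability at least $1-\delta$ on which, for all these cubes and all $h$,
$$\|\widehat{\mathbb P}_Q-\mathbb P_{\mathbf Z|S\in Q}\|_{\mathrm R}\le C\sqrt{\Gamma/n_Q}\quad\text{if }n_Q>0,$$
$$n_Q\ge n\mathbb P_S(Q)/2\quad\text{if }n\mathbb P_S(Q)\ge C'\Gamma,$$
where $C'\ge1$ is a constant. Applying the first bound to $Q$ and to $\mathcal S$ gives
$$\sqrt{n_Q/n}\;\Big|\|\widehat{\mathbb P}_Q-\widehat{\mathbb P}_{\mathcal S}\|_{\mathrm R}-\|\Delta_Q\|_{\mathrm R}\Big|\le C\sqrt{\Gamma/n}.\tag{6}$$
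Since $\|\Delta_Q\|_{\mathrm R}\le\mathrm{supIPM}_{\mathcal V_{\mathrm R}}$, the second claim follows.

Let $x:=\widehat{\mathrm{msIPM}}(h)+\sqrt{\Gamma/n}$ and $Q\in\mathcal D_l$. If $nc_S2^{-\kappa l}\ge C'\Gamma$, then $2^l\le n$, and (6) gives $\|\Delta_Q\|_{\mathrm R}\le C2^{\kappa l/2}x$. Otherwise $2^{\kappa l/2}x\ge c$, and the same bound follows from $\|\Delta_Q\|_{\mathrm R}\le2$.

Thus $\|\nu_l\|_{\mathrm R}\le C2^{\kappa l/2}x$ for every $s$ and $l$. Lemma 6 with $\zeta=\kappa/2$ proves the first claim. □

### A.7 Proof of Theorem 4

*Proof.* Put $\lambda:=4+\kappa$ and $b:=\beta/d$, and let $n$ be large.

*Step 1: discretization.* Partition $[-1,1]^d$ into $K^d$ equal cells. Let $\Pi_K$ be the space of functions that are polynomials of degree at most $q$ in each coordinate on each cell. Sup norms of these functions are taken over $[-1,1]^d$.

Given $\mathbf Z$, let $\mathbf y\in[0,1]^d$ be its rescaled position in its cell. Let $W_K$ record the cell together with independent $\mathrm{Binomial}(q,y_i)$ variables, $i=1,\dots,d$. Thus $W_K$ takes $(q+1)^dK^d$ values.

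The conditional probabilities of these values are tensor Bernstein polynomials, which form a basis on each cell. By equivalence of norms in finite dimension, each $g\in\Pi_K$ can be written as
$$g(\mathbf Z)=\mathbb E[\tilde g(W_K)\mid\mathbf Z],\qquad\|\tilde g\|_\infty\le C\|g\|_\infty.\tag{7}$$

*Step 2: the test.* We choose a large integer $C_1$, then a small $c_3\le1$, and then a large $C_2\ge1/c_3$. Set
$$t_l:=(n/l)2^{-\lambda l},\qquad N:=\max\{l\ge1:t_l\ge C_2\},$$
so that $4^{-N}\asymp(\log n/n)^{2/\lambda}$. For $1\le l\le N$, let $K_l$ be the largest power of two with
$$K_l^d\le c_3\min\big\{t_l^2,\ t_l\sqrt{n/l}\big\}.$$
Then $K_1\ge\dots\ge K_N\ge1$. Smaller groups are thus examined on coarser grids.

For every $l\le N$ and $Q\in\mathcal D_{l+l_0}$, use (F4) with $\epsilon=4^{-l}$ to compare the distribution of $W_{K_l}$ given $S\in Q$ with its marginal distribution. Take the majority of $C_1l$ runs on disjoint data. Marginal draws come from the first half of the sample, and conditional draws from the second half. Different comparisons may reuse data. We reject independence if any comparison rejects or lacks data.

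We check that there are enough data. Take $n_1=\lfloor n/(6C_1l)\rfloor$. The choice of $K_l$ gives $n_2\le C\sqrt{c_3C_1}\,16^lt_l$, so
$$C_1l\,n_2\le CC_1^{3/2}\sqrt{c_3}\;n2^{-\kappa l}.$$
For small $c_3$, this is at most $n/6$ and at most half the expected number of second-half observations in $Q$. By the Chernoff bound, the comparison lacks data with probability at most $\exp(-cn2^{-\kappa l})\le e^{-cC_2l}$.

A majority vote errs with probability at most $e^{-cC_1l}$. For large $C_1$ and $C_2$,
$$\sum_{l\ge1}2^{r(l+l_0)}\big(e^{-cC_1l}+e^{-cC_2l}\big)\le\delta.$$
So, with probability at least $1-\delta$, every comparison of equal distributions accepts, and every comparison at $\ell_1$ distance above $4^{-l}$ rejects. Under independence, the test accepts on this event.

*Step 3: the guarantee upon acceptance.* Suppose that the event of Step 2 holds and the test accepts. By (7), $|\Delta_Qg|\le C4^{-l}\|g\|_\infty$ for all $l\le N$, $Q\in\mathcal D_{l+l_0}$ and $g\in\Pi_{K_l}$. Lemma 5 then gives
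$$|\Delta_sg|\le C4^{-l}\|g\|_\infty\qquad\text{for all }s\in\mathcal S,\ l\le N,\ g\in\Pi_{K_l}.\tag{8}$$

Extend $f\in\mathcal H_d^\beta$ by (F1). Let $g_l\in\Pi_{K_l}$ be its cellwise Taylor polynomial of degree $q$, so that $\|f-g_l\|_\infty\le CK_l^{-\beta}$. Write
$$f=(f-g_1)+\sum_{l<N}(g_l-g_{l+1})+g_N.$$
The grids are nested, so $g_l-g_{l+1}\in\Pi_{K_l}$. Bound the first term by its sup norm and apply (8) to the others. This gives
$$G_\beta\le C4^{-N}+C\sum_{l=1}^N4^{-l}K_l^{-\beta}\le C\big(4^{-N}+\Sigma_1+\Sigma_2\big),$$
where
$$\Sigma_1:=\sum_{l=1}^N(l/n)^{2b}\,2^{2(\lambda b-1)l},\qquad\Sigma_2:=\sum_{l=1}^N(l/n)^{3b/2}\,2^{(\lambda b-2)l}.$$

Since $N\le C\log n$, the sums are bounded as follows.

- If $\lambda b\le1$, then $\Sigma_1\le N^{2b+1}n^{-2b}\le Cn^{-3b/2}$.
- If $\lambda b>1$, then $\Sigma_1$ is at most $C$ times its last term, which is $4^{-N}t_N^{-2b}\le4^{-N}$.
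- If $\lambda b<2$, then $\Sigma_2\le Cn^{-3b/2}$.
- If $\lambda b\ge2$, then $\Sigma_2$ is at most $N$ times its last term. Hence $\Sigma_2\le N4^{-N}t_N^{-b}(N/n)^{b/2}\le C4^{-N}$.

Acceptance therefore implies $G_\beta\le C\{n^{-3b/2}+(\log n/n)^{2/\lambda}\}$ on this event, which proves the upper bound.

*Step 4: the lower bound $n^{-3\beta/(2d)}$.* We adapt the embedding of Do Ba et al. (2011). Place distributions $p,p'$ on $k$ points of $\mathbb B^d$ that are $ck^{-1/d}$-separated. Disjoint smooth bumps of height $ck^{-b}$, with the signs of $p-p'$, show that $\|p-p'\|_\beta\ge ck^{-b}\|p-p'\|_1$.

Let $S$ be uniform and $\mathbb P_{\mathbf Z|S=s}:=(1-s_1)p+s_1p'$. This distribution lies in $\mathcal P$, and $\Delta_s=(1/2-s_1)(p-p')$. Hence $\mathbf Z$ and $S$ are independent if $p=p'$, and in general
$$G_\beta\ge\mathrm{EIPM}_{\mathcal H_d^\beta}=\tfrac14\|p-p'\|_\beta.$$
A sample of size $n$ can be simulated from $n$ draws of each of $p$ and $p'$. Take $k=\lceil Cn^{3/2}\rceil$ with $C$ large. A test at separation $ck^{-b}$ would then contradict the lower bound in (F4).

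*Step 5: the lower bound $(\log n/n)^{2/\lambda}$.* We use the classical mixture of localized bumps (Ingster & Suslina, 2003). Choose $w=2^{-l}$ with $w^\lambda\le\log n/n<(2w)^\lambda$. Select one child $Q_i$ of each of the $M=2^{r(l-1)}$ cubes in $\mathcal D_{l-1}$.

Give $S$ the density $w^{\kappa-r}$ on each $Q_i$. On the rest of each parent cube, use the constant density that gives the parent its Lebesgue mass. Cubes of level below $l$ then have their Lebesgue mass. A cube of level $l'\ge l$ has mass at least $w^{\kappa-r}2^{-rl'}\ge2^{-\kappa l'}$. Thus Assumption 1 holds.

Let $\psi_i$ be a fixed smooth bump with range $[0,1]$, rescaled to be supported in $Q_i$. Let $\mathbf Z=(\xi,0,\dots,0)$ with $\xi\in\{-1,1\}$. Under the null hypothesis, $\mathbb E[\xi\mid S]=0$. Under alternative $i$,
$$\mathbb E[\xi\mid S=s]=c_4w^2\psi_i(s).$$
For small $c_4$, Assumption 2 holds. The head $z_1/2$ shows that $G_\beta\ge c_4w^2/4$ under every alternative.

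The single-observation likelihood ratios are $R_i=1+c_4w^2\psi_i(S)\xi$. Under the null, $\mathbb ER_iR_j=1$ for $i\ne j$, and $\mathbb ER_i^2\le1+c_4^2w^\lambda$. The $\chi^2$ divergence of the uniform mixture of the $n$-sample alternatives from the null is therefore at most
$$M^{-1}\exp(c_4^2nw^\lambda)\le Cn^{c_4^2}(\log n/n)^{r/\lambda}.$$
This tends to zero when $c_4^2<r/\lambda$. For large $n$, no test then has both error probabilities at most $1/3$, so $\varepsilon_n^*\ge cw^2$. Together with Step 4, this completes the proof. □
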